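\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,mathpazo}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tV}{\widetilde{\mathbf{V}}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oG}{\overline{\Gamma}}
\newcommand{\oM}{\overline{M}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\begin{document}
\title{\bf On Consistent Selection of Cross-Section Averages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ditzen and Stauskas (2025) show that an information criterion (IC) selects the correct set of cross-section averages (CAs) when the latent factors are mildly integrated. We prove their theorem in about two pages, without expanding a projection matrix or a log-determinant. Each candidate set is compared with the set of all CAs, and one triangle inequality covers nested and non-nested sets alike. The original proof uses two properties of the errors that its printed assumptions do not imply. We state both and show that the theorem is false if either is dropped. Given the first, the second is necessary as well as sufficient.
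\end{abstract}

MOS subject classification: 91B84

\section{Introduction}
Let $k$ variables be observed over $T$ periods for each of $N$ units, and suppose that
\begin{align}\label{model}
X_i=F\Gamma_i+V_i,\qquad i=1,\ldots,N,
\end{align}
with latent factors $F=[f_1,\ldots,f_T]'\in\mathbb{R}^{T\times m}$, loadings $\Gamma_i\in\mathbb{R}^{m\times k}$ and errors $V_i=[v_{i,1},\ldots,v_{i,T}]'\in\mathbb{R}^{T\times k}$. The Common Correlated Effects (CCE) approach of Pesaran (2006) replaces $F$ by the CAs $\oX=N^{-1}\sum_iX_i$, and it tolerates non-stationary factors (see Kapetanios et al., 2011, or Westerlund, 2018). When $k>m$, some CAs are redundant, and they affect inference (see Karabiyik et al., 2017). Margaritella and Westerlund (2023) (MW) and De Vos and Stauskas (2024) (DVS) therefore select a subset by ICs in the style of Bai and Ng (2002), and prove consistency for stationary factors. Theorem 1 of Ditzen and Stauskas (2025) (DS) extends this to mildly integrated factors.\footnote{We refer to the revised version of DS. The first arXiv version reached a different conclusion.}

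The proof of DS, which is the only one we know, treats subsets and supersets of the true set separately. In each case it perturbs a Moore--Penrose inverse, expands a difference of projection matrices and bounds the resulting terms one at a time. It then expands a log-determinant, around a divergent matrix in the case of subsets. Non-nested sets are left to a footnote. Our proof takes the set of \emph{all} CAs as the benchmark. No set fits better than the benchmark, so larger sets need no analysis once the true set is known to fit almost as well. The loss of fit of any set is, up to a common noise term, the size of the signal that it fails to span. One nearly orthonormal basis bounds the noise from above and the signal from below.

The ingredients have precedents. Comparison with the full model is familiar from variable selection in multivariate regression (see Nishii et al., 1988, or Bai et al., 2018). Solving for $F$ in terms of the CAs is due to Pesaran (2006), and splitting the CAs into a factor block and a noise block is due to Karabiyik et al.\ (2017). DS use both devices for supersets. Bai and Ng (2020) shorten principal components proofs by taking norms of whole data matrices, as we do. Our contribution is to arrange these tools so that no expansion is needed, and to determine the condition on cross-section dependence under which the theorem is true.

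\section{Econometric Setup}
Write $\|\cdot\|$ for the Frobenius norm, $P_A$ for the orthogonal projector onto the column space of $A$, and $\preceq$ for the positive semi-definite order. Bars denote averages over $i$. The dimensions $1\le m\le k$ are fixed, limits are taken along any sequence with $(N,T)\to\infty$, and ``w.p.a.1'' means with probability approaching one.

For $M\subseteq\oM=\{1,\ldots,k\}$, let $q_M$ consist of the corresponding columns of $I_k$, and put $P_M=P_{\oX q_M}$ (with $P_\emptyset=0$). The IC of DVS is
\begin{align}\label{IC}
\IC(M)=\ln\det Q_M+|M|\,k\,p_{N,T},\qquad Q_M=\frac1{NT}\sum_{i=1}^NX_i'(I_T-P_M)X_i,
\end{align}
and $\widehat M$ minimizes it over all $M\subseteq\oM$. With $C_{N,T}=\min(\sqrt N,\sqrt T)$, call the penalty \emph{admissible} if $p_{N,T}\to0$ and $p_{N,T}C_{N,T}^2\to\infty$. The first four assumptions are those of DS, less some clauses that we do not need.\footnote{DS state Assumption 2 jointly for $v_{i,t}$ and an independent regression error. They also ask that the average variance converge to the limit in (b) when $\tau>0$, impose positive definite innovation variances and a mixing condition when $\tau=0$, and allow the linear process in (a) only when $\tau=0$. Like DS in their proofs, we take moment bounds to be uniform in $i$ and $t$.}

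\textbf{Assumption 1.} For some $\tau\in[0,1)$, $f_t=R_Tf_{t-1}+u_t$ with $R_T=I_m-GT^{-\tau}$, where $G$ is diagonal with entries in $(0,2)$. As in Magdalinos and Phillips (2009), $u_t=\sum_{j\ge0}\Psi_j\eta_{t-j}$, where $\sum_jj\|\Psi_j\|<\infty$, $\sum_j\Psi_j$ is non-singular, and the $\eta_t$ are i.i.d.\ with zero mean, positive definite variance and finite fourth moments. Also, $f_0=o_p(T^{\tau/2})$ if $\tau>0$ and $f_0=O_p(1)$ if $\tau=0$.

\textbf{Assumption 2.} (a) Either $\{v_{i,t}\}_t$ is a martingale difference sequence with bounded fourth moments, or $v_{i,t}=\sum_{j\ge0}K_{i,j}\epsilon_{i,t-j}$, where $\sum_j(1+j)^{1/2}\|K_{i,j}\|$ is bounded and the $\epsilon_{i,t}$ are independent over $t$ with zero mean and bounded fourth moments. (b) $NT^{-1}\E(\oV'\oV)\to\Sigma_v$, which is positive definite.

\textbf{Assumption 3.} The processes $\{f_t\}$ and $\{v_{i,t}\}$ are independent.

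\textbf{Assumption 4.} The $\Gamma_i$ are deterministic, and $N^{-1}\sum_i\Gamma_i\Gamma_i'$ has a positive definite limit. There is a set $M_0$ which, for every $N$ and in the limit, is the unique $M$ of size $m$ with $\oG q_M$ non-singular.

Assumption 1 implies that
\begin{align}\label{FF}
T^{-(1+\tau)}F'F\to_p\Sigma_F,\quad\text{a constant positive definite matrix.}
\end{align}
This is due to Magdalinos and Phillips (2009) for $\tau>0$, and follows from the ergodic theorem for $\tau=0$. DS take it as given too, and it is the only result that we import. Assumption 4 makes every set not containing $M_0$ under-specified, which is how DS classify such sets. Other readings of uniqueness are discussed in Remark 1.

Assumptions 1--4 alone do not give consistency, as Example 1 below shows. To state what else is used, define
\begin{align}\label{split}
\tF=\oX q_{M_0}(\oG q_{M_0})^{-1}=F+\Delta,\qquad D=\oX-\tF\,\oG=\oV-\Delta\oG,
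\end{align}
where $\Delta=\oV q_{M_0}(\oG q_{M_0})^{-1}$. Thus $\tF$ is the factor proxy built from $M_0$, and $D$ is the pure noise that the remaining CAs add to it.

\textbf{Assumption 5.} (a) $S=(NT)^{-1}\sum_iV_i'V_i$ satisfies $S^{-1}=O_p(1)$. (b) $\rho_{N,T}=(NT)^{-1}\sum_i\|P_DV_i\|^2=O_p(C_{N,T}^{-2})$.

DS use stronger forms of both parts without deriving them. They use $S\to_p\Sigma_v$ to obtain the limit of $Q_{M_0}$. In their bound on $\mathbf{II}^1$, they assign the order $C_{N,T}^{-2}$ to the first term, and for $M=\oM$ that term is at least $\rho_{N,T}$. Assumption 5 therefore excludes no case covered by their argument. Proposition 2 shows that (b) is necessary, and derives both parts under cross-section independence or spatial dependence.

Let $L_M=\ln\det Q_M-\ln\det Q_{\oM}$ be the loss of fit relative to the set of all CAs.

\textbf{Proposition 1.} \textit{Under Assumptions 1--5, w.p.a.1 every $L_M$ is finite and non-negative. Moreover:}

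\textit{(a) $L_{M_0}=O_p(C_{N,T}^{-2})$;}

\textit{(b) there is a positive $\zeta=O_p(1)$ such that, w.p.a.1, $L_M\ge\ln(1+T^\tau/\zeta)$ for all $M$ with $\mathrm{rank}(\oG q_M)<m$.}

\textit{\textbf{Proof.} See Sections 5.1 and 5.2.}

In place of (b), DS give an asymptotic expansion for $M\subset M_0$. We do not derive it, because the lower bound is enough for their theorem.

\textbf{Theorem 1.} \textit{Under Assumptions 1--5, $\Prob(\widehat M=M_0)\to1$ for every admissible penalty.}

\textit{\textbf{Proof.}} We have $\IC(M)-\IC(M_0)=L_M-L_{M_0}+(|M|-m)kp_{N,T}$, and $L_{M_0}=o_p(p_{N,T})$ by (a). If $|M|>m$, the difference is at least $(k-o_p(1))p_{N,T}$, because $L_M\ge0$. If $|M|\le m$ and $M\ne M_0$, then $\mathrm{rank}(\oG q_M)<m$, and by (b) the difference is at least $\ln(1+1/\zeta)-o_p(1)$. So it is positive w.p.a.1 for each of the finitely many $M\ne M_0$. \hfill$\square$

The next result concerns the status of Assumption 5. It plays no part in the proof above.

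\textbf{Proposition 2.} \textit{Let Assumptions 1--4 hold.}

\textit{(a) Under Assumption 5(a), $\mathbf{1}\{\widehat M=M_0\}\,\rho_{N,T}=O_p(p_{N,T})$ for each admissible penalty. Hence $\Prob(\widehat M=M_0)\to1$ for every admissible penalty if and only if Assumption 5(b) holds.}

\textit{(b) Suppose that $V_i=\sum_{l=1}^Na_{il}\Xi_l$, where $\Xi_1,\ldots,\Xi_N$ are independent $T\times k$ matrices whose rows obey Assumption 2(a), and the deterministic matrix $A=(a_{il})$ has unit diagonal and bounded absolute row and column sums. Then Assumption 5 holds.}

\textit{\textbf{Proof.} See Section 5.4.}

Part (b) is a spatial model of the kind studied by Pesaran and Tosetti (2011). It includes independent units ($A=I_N$) and the banded design of Bai and Ng (2002), which DS follow in their simulations.

\textbf{Remark 1.} \textit{Proposition 1 does not use the uniqueness of $M_0$. Without uniqueness, the proof of Theorem 1 shows that w.p.a.1 $|\widehat M|=m$ and $\oG q_{\widehat M}$ is non-singular. If uniqueness holds only in the limit, the average loadings outside $M_0$ tend to zero. Section 5.4 recovers $M_0$ when they are $o(C_{N,T}/\sqrt N)$, which is automatic if $N=O(T)$. Example 2 shows that some rate is needed.}

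\textbf{Remark 2.} \textit{Theorem 1 uses Assumption 1 only through two facts: $\lmin(F'F)\ge cT$ w.p.a.1 for some $c>0$, and $\|P_DP_F\|=o_p(1)$. In the setting of Proposition 2(b), the second holds for any $F$ independent of the $\Xi_l$ (see Section 5.4). The theorem then extends to all such factors that satisfy the first, including unit roots, trends and mixed orders of integration.}

\textbf{Remark 3.} \textit{The same proof handles the IC of MW for all $\tau\in[0,1)$ (see Section 5.3). The argument of DS for that IC assumes $\tau<1/2$.}

\section{Counterexamples}
In both examples $m=1$, $k=2$, $M_0=\{1\}$, $\tau\in(0,1)$, $f_0=0$, and the $u_t$ are i.i.d.\ $N(0,1)$ and independent of the errors. The clauses of DS that we omitted also hold, with independent $N(0,1)$ regression errors.

\textbf{Example 1 (neither part of Assumption 5 can be dropped).} Let $\Gamma_i=(1,0)$ and $V_i=[\xi_i,\ \chi_i+s_ih]$, where $h$ and all $\xi_i,\chi_i$ are independent $N(0,I_T)$ vectors. Put $s_{n+1}=1$ if $s_1+\cdots+s_n\le\sqrt n$ and $s_{n+1}=-1$ otherwise, so that $s_1+\cdots+s_N=\sqrt N+O(1)$. Both $S$ and $NT^{-1}\E(\oV'\oV)$ tend to $\mathrm{diag}(1,2)$, and Assumptions 1--4 and 5(a) hold. The column space of $D$ is spanned by $z=\sqrt N\,\overline\chi+(1+o(1))h$. By convexity,
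\begin{align*}
\rho_{N,T}\ge\frac1T\Big\|P_z\,\frac1N\sum_{i=1}^Ns_i(\chi_i+s_ih)\Big\|^2=\frac{(z'h/T)^2}{z'z/T}+o_p(1)\to_p\frac12.
\end{align*}
Proposition 2(a) now gives $\Prob(\widehat M=M_0)\to0$ for every admissible penalty. The reason is that Assumption 2(b) lets large covariances of opposite signs cancel.

As for part (a), keep $\Gamma_i=(1,0)$ and multiply i.i.d.\ normal errors by one common, independent Bernoulli$(1/2)$ variable. Assumptions 1--4 and 5(b) hold, but with probability $1/2$ every $\IC(M)$ equals $-\infty$.

\textbf{Example 2 (uniqueness in the limit is not enough).} Let $\Gamma_i=(1,i^{-1/4})$, so that $\oG=(1,\delta_N)$ with $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$. Let all columns of all $V_i$ be independent $N(0,\Omega)$ with $\Omega=\mathrm{diag}(1,2,1,2,\ldots)$. Assumptions 1--5 hold, except that $M_0$ is unique only in the limit.

Fix $T\ge2$, condition on $F$ and let $N\to\infty$. Let $\phi_N(z)$ be the log-determinant in (\ref{IC}) with $P_z$ in place of $P_M$. It is a smooth function of $z$ and of the cross-section second moments of $X_i$. By the law of large numbers, $\phi_N$ and its gradient converge uniformly near $F$ to
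\begin{align*}
\phi(z)=\ln\big[\psi(z)+F'(I_T-P_z)F\big]+\ln\psi(z)-2\ln T,\qquad\psi(z)=\mathrm{tr}\,\Omega-\frac{z'\Omega z}{z'z},
\end{align*}
and its gradient. Almost surely $F$ is not an eigenvector of $\Omega$, so $g=\nabla\phi(F)=2\nabla\psi(F)/\psi(F)\ne0$. With $\oV=[\oV_1,\oV_2]$, the mean value theorem gives
\begin{align*}
\sqrt N\delta_N\big[\IC(\{2\})-\IC(\{1\})\big]&=\sqrt N\delta_N\big[\phi_N(F+\oV_2/\delta_N)-\phi_N(F+\oV_1)\big]\\
&\to_dN(0,g'\Omega g).
\end{align*}
Thus $\{2\}$ beats $M_0$ with probability tending to $1/2$. Choosing a large enough $N\ge T$ for each $T$ gives a sequence $(N,T)\to\infty$ along which $\Prob(\widehat M=M_0)\le2/3$, whatever the penalty.

\section{Conclusion}
Selection consistency follows from two inequalities once every set of CAs is measured against the full set. Persistence of the factors needs no special treatment, since $F'F$ only has to be bounded from below. The binding requirement concerns the errors: the redundant CAs must not explain too much of them.

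\section{Supplement}
\renewcommand{\theequation}{A.\arabic{equation}}
Sections 5.1 and 5.2 complete the proof of Theorem 1. We place the units side by side,
\begin{align*}
\bX=\frac{[X_1,\ldots,X_N]}{\sqrt{NT}},\qquad\bV=\frac{[V_1,\ldots,V_N]}{\sqrt{NT}},\qquad\bG=\frac{[\Gamma_1,\ldots,\Gamma_N]}{\sqrt{NT}}.
\end{align*}
Then $\bX=F\bG+\bV$, $\rho_{N,T}=\|P_D\bV\|^2$, and $T\bG\bG'$ has a positive definite limit.

\subsection{Auxiliary Results}
\textbf{Lemma 1.} \textit{Under Assumptions 1--4,}
\begin{align*}
\|\Delta\|=O_p(\sqrt{T/N}),\quad\|\bV\|=O_p(1),\quad\|P_F\bV\|=O_p(T^{-1/2}),\quad\|P_DF\|=O_p(T^\tau).
\end{align*}
\textbf{Proof.} The first claim holds because $\E\|\oV\|^2=O(T/N)$ and $(\oG q_{M_0})^{-1}$ is bounded. For the others, say that a sequence $\{z_t\}$ has \emph{bound $\kappa$} if
\begin{align}\label{kappa}
\E\Big\|\sum_tw_tz_t\Big\|^2\le\kappa^2\sum_tw_t^2\quad\text{for all finitely supported deterministic weights }w_t.
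\end{align}
A serially uncorrelated zero-mean sequence with $\E\|z_t\|^2\le\kappa^2$ has bound $\kappa$. By Minkowski's inequality, passing to $\sum_jA_jz_{t-j}$ multiplies the bound by at most $\sum_j\|A_j\|$. If $\Pi$ is a projector of rank at most $r$ that is independent of $Z=[z_1,\ldots,z_T]'$, then conditioning on $\Pi$ and summing (\ref{kappa}) over an orthonormal basis of its range gives $\E\|\Pi Z\|^2\le r\kappa^2$.

By Assumption 2(a), $\{v_{i,t}\}_t$ has bound $O(1)$ uniformly in $i$. Taking $\Pi=I_T$ and $\Pi=P_F$ gives the second and third claims. Since $\sum_j\|R_T^j\|=O(T^\tau)$, the sequence $f_t-R_T^tf_0=\sum_{j<t}R_T^ju_{t-j}$ has bound $O(T^\tau)$, while $\sum_t\|R_T^tf_0\|^2=O_p(T^{2\tau})$. As $D$ depends on the errors only, $\Pi=P_D$ gives the last claim. \hfill$\square$

\subsection{Proof of Proposition 1}
Write $P=P_{\oM}$ and $Q=Q_{\oM}$. By (\ref{split}) and Lemma 1,
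\begin{align*}
\bX=\tF\bG+\tV,\qquad\text{where }\tV=\bV-\Delta\bG\ \text{ and }\ \|\Delta\bG\|=O_p(N^{-1/2}).
\end{align*}

\textbf{A basis for the CAs.} Let the columns of $W$ be an orthonormal basis of the column space of $D$ ($W$ is absent if $D=0$). Put $\Phi=F(F'F)^{-1/2}$, $H_1=\tF(F'F)^{-1/2}$ and $H=[H_1,W]$. By (\ref{split}), $H$ and $\oX$ have the same column space. Both $\Phi$ and $W$ have orthonormal columns, and Lemma 1 and (\ref{FF}) give
\begin{align*}
\|H_1-\Phi\|=O_p(N^{-1/2}),\qquad\|W'\Phi\|=\|P_DP_F\|=O_p(T^{(\tau-1)/2})=o_p(1).
\end{align*}
Hence $\|H'H-I\|=o_p(1)$. We work on the event $H'H\succeq I/4$, on which $P=H(H'H)^{-1}H'\preceq4HH'$.

\textbf{The noise.} By Lemma 1, $\|H_1'\bV\|\le\|P_F\bV\|+\|H_1-\Phi\|\|\bV\|=O_p(C_{N,T}^{-1})$. With Assumption 5(b), this gives
\begin{align}\label{noise}
\|P\tV\|\le2\|H_1'\bV\|+2\|P_D\bV\|+\|\Delta\bG\|=O_p(C_{N,T}^{-1}).
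\end{align}
In particular, the residual $(I_T-P)\bX=\tV-P\tV$ differs from $\bV$ by $o_p(1)$ in norm. By Cauchy--Schwarz, $Q=S+o_p(1)$. So $Q$ and, by Assumption 5(a), $Q^{-1}$ are $O_p(1)$.

\textbf{The loss of fit.} The matrix $P-P_M=(I_T-P_M)P$ is a projector. Therefore $Q_M-Q$ is positive semi-definite with trace $d_M^2$, where $d_M=\|(P-P_M)\bX\|$. Let $\mu_j\ge0$ be the eigenvalues of $Q^{-1/2}(Q_M-Q)Q^{-1/2}$. Then $L_M=\sum_j\ln(1+\mu_j)$ lies between $\ln(1+\sum_j\mu_j)$ and $\sum_j\mu_j$, and so
\begin{align}\label{sandwich}
0\le\ln\Big(1+\frac{d_M^2}{\lmax(Q)}\Big)\le L_M\le\frac{d_M^2}{\lmin(Q)}.
\end{align}
Since $P\tF=\tF$, we have $(P-P_M)\bX=(I_T-P_M)(\tF\bG+P\tV)$. The triangle inequality gives, for every $M$,
\begin{align}\label{key}
\Big|\,d_M-\|(I_T-P_M)\tF\bG\|\,\Big|\le\|P\tV\|=O_p(C_{N,T}^{-1}).
\end{align}

\subsubsection{Case of $M=M_0$}
Here $(I_T-P_{M_0})\tF=0$, so (\ref{key}) and (\ref{sandwich}) prove (a).

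\subsubsection{Case of $\mathrm{rank}(\oG q_M)<m$}
Take a unit vector $a$ with $a'\oG q_M=0$, and write $P_M\tF a=\oX x$ with $x$ supported on $M$. By (\ref{split}), $(I_T-P_M)\tF a=\tF(a-\oG x)-Dx$. The coordinates of this vector in the basis $H$ are $(F'F)^{1/2}(a-\oG x)$ and $-W'Dx$. Hence $H'H\succeq I/4$ gives
\begin{align}\label{signal}
4\|(I_T-P_M)\tF a\|^2\ge\lmin(F'F)\|a-\oG x\|^2+\|Dx\|^2.
\end{align}
Since $a$ is orthogonal to $\oG x$, we have $\|a-\oG x\|\ge1$. Therefore, w.p.a.1,
\begin{align*}
\|(I_T-P_M)\tF\bG\|^2\ge\lmin(\bG\bG')\|(I_T-P_M)\tF a\|^2\ge\tfrac14\lmin(\bG\bG')\lmin(F'F)\ge2cT^\tau
\end{align*}
for a constant $c>0$. By (\ref{key}), $d_M^2\ge cT^\tau$ w.p.a.1, and (\ref{sandwich}) proves (b) with $\zeta=\lmax(Q)/c$. \hfill$\square$

\subsection{Proof Changes for the IC of MW}
Let $y_i=X_i\beta_i+F\gamma_i+\varepsilon_i$. Then $Z_i=[y_i,X_i]=FC_i+U_i$ with $C_i=[\Gamma_i\beta_i+\gamma_i,\Gamma_i]$ and $U_i=[V_i\beta_i+\varepsilon_i,V_i]$. Build $P_M$ and $Q_M$ from $Z_i$ in place of $X_i$. Given a first-stage estimator $\widehat\beta$, the IC of MW is $\ln(\widehat\theta'Q_M\widehat\theta)+|M|p_{N,T}$, where $\widehat\theta=(1,-\widehat\beta')'$.

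\textbf{Corollary 1.} \textit{Let Assumptions 1--5 hold for $(Z_i,C_i,U_i)$. Suppose that $\widehat\theta\to_p\theta=(1,-\beta')'$ and $\liminf_N\lmin(N^{-1}\sum_iC_i\theta\theta'C_i')>0$. Then the IC of MW selects $M_0$ w.p.a.1 for every admissible penalty.}

With a common slope, $C_i\theta=\gamma_i$, so the eigenvalue condition says that every factor enters the regression error. Some such condition is implicit in DS, who take a quadratic form in the $\gamma_i$ to have a positive limit. They also import a convergence rate for $\widehat\beta$, whereas consistency suffices here.

\textbf{Proof.} The loss of fit is now $\ln(1+\widehat d_M^{\,2}/\widehat\theta'Q\widehat\theta)$ with $\widehat d_M^{\,2}=\widehat\theta'(Q_M-Q)\widehat\theta$, and both $\widehat\theta'Q\widehat\theta$ and its reciprocal are $O_p(1)$. Post-multiply each unit's block in the identity preceding (\ref{key}) by $\widehat\theta$. This gives the order in (\ref{key}) for $\widehat d_M$, with $\bG$ replaced by $\widehat{\bG}=(NT)^{-1/2}[C_1\widehat\theta,\ldots,C_N\widehat\theta]$. Since $T\lmin(\widehat{\bG}\widehat{\bG}')$ is bounded away from zero w.p.a.1, the two cases above and the proof of Theorem 1 apply as they stand. \hfill$\square$

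\subsection{Additional Results}
\textbf{Proof of Proposition 2(a).} The construction of $H$ and the bound on $\|H_1'\bV\|$ did not use Assumption 5. Since $P_{M_0}\preceq4H_1H_1'$, we get $\|P_{M_0}\tV\|=O_p(C_{N,T}^{-1})$, and hence $Q_{M_0}=S+o_p(1)$ as before. Moreover, $d_{M_0}=\|(P-P_{M_0})\tV\|$, so
\begin{align*}
\rho_{N,T}^{1/2}\le\|P\tV\|+\|\Delta\bG\|\le d_{M_0}+O_p(C_{N,T}^{-1}).
\end{align*}
W.p.a.1, $\IC(M_0)$ is finite. If in addition $\widehat M=M_0$, then $\IC(\oM)\ge\IC(M_0)$, so $Q$ is non-singular and $L_{M_0}\le k^2p_{N,T}$. By (\ref{sandwich}) and $Q\preceq Q_{M_0}$, this implies $d_{M_0}^2\le\lmax(Q_{M_0})(e^{k^2p_{N,T}}-1)=O_p(p_{N,T})$. The first claim follows.

The ``if'' part is Theorem 1. For the converse, index the sequence $(N,T)$ by $n$. If Assumption 5(b) fails, there are $\epsilon>0$ and $n_1<n_2<\cdots$ such that $\Prob(C_{N,T}^2\rho_{N,T}>j^2)\ge\epsilon$ at $n=n_j$. The penalty $p_{N,T}=\min(j,C_{N,T})/C_{N,T}^2$ for $n_j\le n<n_{j+1}$ is admissible, and $\rho_{N,T}/p_{N,T}$ is not $O_p(1)$. By the first claim, $\Prob(\widehat M=M_0)\not\to1$. \hfill$\square$

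\textbf{Proof of Proposition 2(b).} Put $c_l=\sum_ia_{il}=O(1)$ and $Y=\sqrt N\,\oV=N^{-1/2}\sum_lc_l\Xi_l$. Bounded fourth moments and (\ref{kappa}) give, uniformly in $l$,
\begin{align}\label{mom}
\E\|\Xi_l'\Xi_l\|^2=O(T^2),\qquad\E\|B'\Xi_l\|^2\le\kappa^2\E\|B\|^2\ \text{ for $B$ independent of }\Xi_l.
\end{align}
Both $S$ and $Y'Y/T$ have the form $(NT)^{-1}\sum_{l,r}b_{lr}\Xi_l'\Xi_r$ with bounded weights, namely $(A'A)_{lr}$ and $c_lc_r$. The terms with $l=r$ are independent. Those with $l\ne r$ have zero mean and are uncorrelated across unordered pairs. By (\ref{mom}), each of the two matrices is within $O_p(C_{N,T}^{-1})$ of its mean. Now $\E(Y'Y/T)\to\Sigma_v$, and $\E S\succeq\E(Y'Y/T)/\max_lc_l^2$ because $(A'A)_{ll}\ge1$. So $S^{-1}$ and $(Y'Y/T)^{-1}$ are $O_p(1)$.

Separating the $l$-th summand of $Y$ from the others, (\ref{mom}) gives $\E\|Y'\Xi_l\|^2=O(T^2/N+T)$. The same order holds for $\E\|Y'V_i\|^2$, by Minkowski's inequality and the bounded row sums. Since $P_D\preceq P_Y$,
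\begin{align*}
\rho_{N,T}\le\frac{\sum_i\|Y'V_i\|^2}{NT\lmin(Y'Y)}=O_p(N^{-1}+T^{-1}).
\end{align*}
This proves (b). For Remark 2, let $F$ be independent of the $\Xi_l$. Then $\E\|P_FY\|^2=N^{-1}\sum_lc_l^2\E\|P_F\Xi_l\|^2=O(1)$, and so $\|P_DP_F\|^2\le\|P_FY\|^2/\lmin(Y'Y)=O_p(T^{-1})$. \hfill$\square$

\textbf{Uniqueness in the limit.} Let the subscript ``$-$'' select the columns or entries outside $M_0$. Replace uniqueness in Assumption 4 by $\|\oG_-\|=o(C_{N,T}/\sqrt N)$, and suppose that $(ND_-'D_-/T)^{-1}=O_p(1)$. DS use the latter bound as well. It holds in the setting of Proposition 2(b), because $\sqrt ND_-=YJ$ for a matrix $J$ with $J'J\succeq I$. We claim that Theorem 1 remains true.

By Remark 1, only sets $M\ne M_0$ of size $m$ need attention. Take a unit vector $a$ orthogonal to the columns of $\oG$ indexed by $M\cap M_0$. Define $x$ as in Section 5.2.2, and put $r=\|(I_T-P_M)\tF a\|$. Inequality (\ref{signal}) holds for any $a$, and $Dx=D_-x_-$. Hence
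\begin{align*}
1\le\|a-\oG x\|+\|\oG_-\|\|x_-\|\le rT^{-1/2}O_p\big(1+\sqrt N\|\oG_-\|\big)=rT^{-1/2}o_p(C_{N,T}).
\end{align*}
As $\|(I_T-P_M)\tF\bG\|^2\ge r^2\lmin(\bG\bG')$, (\ref{key}) gives $C_{N,T}d_M\to_p\infty$. Then $C_{N,T}^2L_M\to_p\infty$ by (\ref{sandwich}), while $C_{N,T}^2L_{M_0}=O_p(1)$. The two sets carry the same penalty, so $\IC(M)>\IC(M_0)$ w.p.a.1. \hfill$\square$

\section*{References}
\small
Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \textit{Econometrica}, 70:191--221.

Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Bai, Z., Fujikoshi, Y., and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

De Vos, I. and Stauskas, O. (2024). Cross-section bootstrap for CCE regressions. \textit{Journal of Econometrics}, 240(1).

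Ditzen, J. and Stauskas, O. (2025). On selection of cross-section averages in non-stationary environments. arXiv:2505.08615, revised version.

Kapetanios, G., Pesaran, M. H., and Yamagata, T. (2011). Panels with non-stationary multifactor error structures. \textit{Journal of Econometrics}, 160:326--348.

Karabiyik, H., Reese, S., and Westerlund, J. (2017). On the role of the rank condition in CCE estimation of factor-augmented panel regressions. \textit{Journal of Econometrics}, 197:60--64.

Magdalinos, T. and Phillips, P. C. B. (2009). Limit theory for cointegrated systems with moderately integrated and moderately explosive regressors. \textit{Econometric Theory}, 25:482--526.

Margaritella, L. and Westerlund, J. (2023). Using information criteria to select averages in CCE. \textit{The Econometrics Journal}, 26(3).

Nishii, R., Bai, Z. D., and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. \textit{Hiroshima Mathematical Journal}, 18:451--462.

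Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \textit{Econometrica}, 74:967--1012.

Pesaran, M. H. and Tosetti, E. (2011). Large panels with common factors and spatial correlation. \textit{Journal of Econometrics}, 161:182--202.

Westerlund, J. (2018). CCE in panels with general unknown factors. \textit{The Econometrics Journal}, 21:264--276.

\end{document}
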